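# THE EXACT COMPLEXITY EXPONENT OF THE GRADIENT METHOD WITH STEP-LENGTHS $q^{-i}$ ON QUADRATIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Step-length algorithms of Armijo type choose their steps among the powers of a number $q>1$. We determine how fast the gradient method can be with such steps. On quadratic functions with condition number at most $\kappa$, where $\kappa\ge q$, the worst-case number of iterations for relative accuracy $\varepsilon\le1/\kappa$ is of exact order $\kappa^{\theta(q)}\ln(1/\varepsilon)$. The exponent $\theta(q)\in(1/2,1)$ is the root of an explicit equation, and $\theta(2)\approx0.5255$. The lower bound holds for every rule that selects powers of $q$. It is attained by an algorithm in which every step passes Armijo's test and which needs only a sufficiently large first trial step. A restarted version attains the same exponent asymptotically on twice continuously differentiable strongly convex functions.

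**Keywords:** Nonlinear programming, step-length algorithm, forcing function, rate of convergence.

## 1. INTRODUCTION

We study the problem

$$\min\{\varphi(x)\mid x\in R^n\},\tag{1}$$

where $\varphi$ is continuously differentiable, and the gradient method

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla\varphi(x_k),\qquad k=0,1,\dots\tag{2}$$

Armijo's algorithm [3] halves a trial step until a test of sufficient decrease is passed. Đuranović-Miličić [5] replaced the base 2 by any $q>1$ and expressed the test through forcing functions $\sigma_k$. For the direction $g_k$, which is the one used in the experiments of [5], the test is

$$\varphi(x_k)-\varphi(x_k-\alpha g_k)\ge\alpha\,\sigma_k(\|g_k\|).\tag{3}$$

Armijo's own test corresponds to $\sigma_k(t)=\gamma t^2$.

Whatever the forcing functions are, each $\alpha_k$ is a power of $q$. The tables of [5] suggest that this matters. For the test family (II) of that paper, the nonzero eigenvalues of the Hessian at the solution are $2+8a^2$ and $4a$. For $a=8$ they are 514 and 32, close or equal to powers of 2, and Armijo's algorithm with $\gamma=0.1$ takes 60 iterations. For $a=7$ and $a=9$ it takes more than 300. We therefore ask: *what is the best rate of convergence that steps of the form $q^{-i}$ allow?*

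Let the eigenvalues of the Hessian lie in $[\mu,L]$ and put $\kappa=L/\mu$. The usual estimate for Armijo's algorithm is $O(\kappa\ln(1/\varepsilon))$ iterations. On quadratic functions, Young's real step-lengths [13] give $O(\sqrt\kappa\ln(1/\varepsilon))$, which is optimal for first-order methods in high dimension [9]. These steps need $\mu$ and $L$ and may increase $\varphi$. On all smooth strongly convex functions, the best exponent of $\kappa$ for predetermined real steps is $0.7864\ldots$ [1], [7]. For recent adaptive rules see [14], [15].

We show that for powers of $q$ the exponent on quadratic functions is a number $\theta(q)$ strictly between $1/2$ and $1$. The lower bound is Theorem 1, and Theorem 2 gives a descent algorithm attaining it. Theorem 3 gives the asymptotic rate on smooth strongly convex functions, and Theorem 4 describes the dependence on $q$. We have found neither this exponent nor the question in the literature.

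The use of logarithmic potentials for such problems is classical [4], [12]. Closest to our method is the symmetric game between distributions of steps and of eigenvalues in [2], where the steps are unrestricted. Short steps prepare long ones in [8], for spectra with wide gaps. Restarting when the gradient has decreased by a fixed factor is a known device [10].

We first fix the terminology and define the exponent. Throughout, $\bar x$ is a solution of (1) and $\Delta_k=\varphi(x_k)-\varphi(\bar x)$.

**Definition 1.** A sequence (2) is a *$q$-sequence* if every $\alpha_k$ is an integer power of $q$. The choice of the powers may depend on $\varphi$ in any way.

**Definition 2.** (See [11].) The R-factor of a sequence $x_k\to\bar x$ is $R_1\{x_k\}=\limsup_k\|x_k-\bar x\|^{1/k}$.

Put $\psi(t)=\ln|1-t|$. For $0<\theta<1$ and $t>0$ let

$$U_\theta(t)=\sum_{m=-\infty}^{\infty}q^{-\theta m}\,\psi(tq^m).$$

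The series converges, except at the powers of $q$, where its value is $-\infty$. Clearly $U_\theta(qt)=q^\theta U_\theta(t)$. We shall use the classical formula

$$\int_0^\infty\psi(t)\,t^{-z-1}\,dt=\frac{\pi\cot\pi z}{z},\qquad 0<\operatorname{Re}z<1.\tag{4}$$

**Lemma 1.** *The equation*

$$\sum_{m=-\infty}^{\infty}q^{-\theta m}\ln\left|1-q^{m+1-\theta}\right|=0\tag{5}$$

*has exactly one root $\theta=\theta(q)$ in $(0,1)$. It satisfies $\theta>1/2$, and $U_\theta(t)\le0$ for all $t>0$.*

**Proof:** Let $0<\theta<1$ and $\tau=1-\theta$. Each term of $U_\theta$ is strictly concave on $(1,q)$, and

$$U_\theta'(q^\tau)=\sum_m\frac{q^{\tau m}}{q^{m+\tau}-1}.$$

Expand each fraction in a geometric series. The terms with $m\ge0$ give $\sum_{m\ge0,\,r\ge1}q^{\tau(m-r)-mr}$. The terms with $m=-r\le-1$ give $-\sum_{r\ge1,\,i\ge0}q^{\tau(i-r)-ir}$. These sums cancel. (This is a case of the symmetry of Kronecker's series, itself a case of Ramanujan's ${}_1\psi_1$ sum [6].) Hence the left side of (5) is

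$$F(\theta)=U_\theta(q^\tau)=\max_{1<t<q}U_\theta(t).$$

The function $F$ is continuous on $(0,1)$. By (4),

$$\int_1^qU_\theta(t)\,t^{-\theta-1}dt=\frac{\pi\cot\pi\theta}{\theta},$$

so $F(\theta)>0$ for $\theta\le1/2$. For $\theta\ge1/2$, the terms of (5) with $m\ge0$ sum to at most $\sum_{m\ge0}q^{-m/2}(m+1)\ln q$, and the term with $m=-r$ is at most $-q^{-\tau r}$. Thus $F(\theta)\to-\infty$ as $\theta\to1$, and a root exists in $(1/2,1)$. At a root, $U_\theta\le0$ on $[1,q]$, and hence everywhere.

For uniqueness, fix $t\in(1,q)$ and let $m_0$ be the least integer with $tq^{m_0}\ge2$. Then $\psi(tq^m)$ is negative for $m<m_0$ and nonnegative for $m\ge m_0$. Therefore $q^{\theta m_0}U_\theta(t)$ is strictly decreasing in $\theta$. It follows that $F(\theta_1)=0$ implies $F(\theta_2)<0$ for all $\theta_2>\theta_1$. ∎

From now on $\theta=\theta(q)$, $\tau=1-\theta$ and $U=U_\theta$.

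## 2. A LOWER BOUND FOR ALL STEP-LENGTH ALGORITHMS WITH BASE $q$

**Theorem 1.** *There is a constant $C>0$, depending only on $q$, with the following property. Let $\kappa=L/\mu\ge q$. Let $H$ be the diagonal matrix whose entries are the numbers $\lambda_j=q^{j+\tau}$, $j$ an integer, that lie in $[\mu,L]$, and let $\varphi(x)=\frac12\langle x,Hx\rangle$. The dimension is at most $1+\log_q\kappa$.*

*a) There is a point $x_0\ne0$ such that every $q$-sequence starting from it satisfies*

$$\Delta_k\ge\exp(-2Ck\kappa^{-\theta})\,\Delta_0,\qquad k=0,1,\dots$$

*b) If no coordinate of $x_0$ vanishes, every $q$-sequence starting from $x_0$ satisfies*

$$\liminf_k\|x_k\|^{1/k}\ge\exp(-C\kappa^{-\theta}).$$

**Proof:** Let $j$ range over $j_0\le j\le j_1$. Put $\omega=q^{-\theta}$ and $u_m=\psi(q^{m+\tau})$, so that $\psi(q^i\lambda_j)=u_{i+j}$.

By (5), $\sum_m\omega^mu_m=0$. The sequence $u_m$ changes sign once, from negative to nonnegative. Hence every tail $\sum_{m\ge M}\omega^mu_m$ is nonnegative, and so

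$$\sum_{j\ge j_0}\omega^{j-j_0}u_{i+j}\ge0\quad\text{for every integer }i.\tag{6}$$

Since $\tau$ is not an integer, the number

$$b=\sup_m\ln\frac{1+q^{m+\tau}}{|1-q^{m+\tau}|}$$

is finite. For $r\ge1$ we have

$$u_{m+r}\le r\ln q+\ln(1+q^{m+\tau})\le u_m+b+r\ln q.$$

Apply this with $m=i+j_1$ to the terms $j=j_1+r$ of (6), and multiply by $1-\omega$. Define

$$w_j=(1-\omega)\,\omega^{j-j_0}\quad(j_0\le j<j_1),\qquad w_{j_1}=\omega^{j_1-j_0}.$$

These weights sum to 1, and we obtain

$$\sum_{j=j_0}^{j_1}w_j\,\psi(q^i\lambda_j)\ge-\omega^{j_1-j_0}(1-\omega)\sum_{r\ge1}\omega^r(b+r\ln q)\ge-C\kappa^{-\theta},\tag{7}$$

because $q^{j_1-j_0}>\kappa/q^2$.

Step $k$ multiplies the $j$-th coordinate by $1-\alpha_k\lambda_j$. Put $Q_k(\lambda)=\prod_{\nu<k}(1-\alpha_\nu\lambda)$. Summing (7) over the steps and using the weighted inequality between the arithmetic and geometric means, we get

$$\sum_jw_jQ_k(\lambda_j)^2\ge\prod_j|Q_k(\lambda_j)|^{2w_j}\ge\exp(-2Ck\kappa^{-\theta}).\tag{8}$$

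If $x_0$ has the coordinates $\sqrt{w_j/\lambda_j}$, the left side of (8) equals $\Delta_k/\Delta_0$. This proves a). By (8) we also have $\max_j|Q_k(\lambda_j)|\ge\exp(-Ck\kappa^{-\theta})$, which proves b). ∎

The test (3) played no part in the proof. Thus Theorem 1 covers all forcing functions, and also nonmonotone rules, randomized rules and rules with memory, provided that they produce $q$-sequences.

## 3. A MODIFICATION OF THE ARMIJO ALGORITHM THAT ATTAINS THE BOUND

Fix $0<\gamma<1/2$. We use Armijo's test

$$\varphi(x_k)-\varphi(x_k-\alpha g_k)\ge\gamma\alpha\|g_k\|^2\tag{9}$$

and change only the choice of the trial steps.

Fix $A\ge A_0$, where $A_0>1$ depends only on $q$ and is given in the proof of Lemma 2. Put

$$N_{m,0}=\left\lceil\frac{Aq^{\theta m}}{1-q^{-\tau}}\right\rceil,\qquad N_{m,j}=\left\lfloor Aq^{\theta(m-j)}\right\rfloor,\quad1\le j\le m.$$

The *$m$-th sweep* is the nondecreasing list in which each $j=0,\dots,m$ occurs $N_{m,j}$ times. Let $e_1,e_2,\dots$ be the list formed by the sweeps $0,1,2,\dots$ in succession. The sweeps $0,\dots,m$ have total length at most $C_1q^{\theta m}$. Here and below, $C_1,C_2,\dots$ and $c$ are positive constants that depend only on $q$ and $A$.

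**Algorithm A.**

- **Step 0.** Choose $x_0$ and a power $\beta_0$ of $q$. Set $\beta=\beta_0$ and $k=0$.
- **Step 1.** If $g_k=0$, stop. Otherwise set $G=\|g_k\|$ and $\nu=1$.
- **Step 2.** Set $\alpha=\beta q^{e_\nu}$. If (9) fails, replace $\beta$ by $\beta/q$ and go to Step 1.
- **Step 3.** Set $x_{k+1}=x_k-\alpha g_k$ and increase $k$ by one. If $\|g_k\|\le G/2$, go to Step 1. Otherwise increase $\nu$ by one and go to Step 2.

Since $e_1=0$, repeated rejections at one point are ordinary backtracking. The algorithm is therefore well-defined. If it stops, we continue the sequence as a constant.

The work between two visits to Step 1 is called a *cycle*. A cycle is *successful* if it ends in Step 3. At every trial we have $\|g_k\|>G/2$.

Let $\beta_*$ be the largest power of $q$ not exceeding $1/L$. Our theorems assume $\beta_0\ge\beta_*$. This holds for $\beta_0=1$ if $L\ge1$. On a quadratic function it also holds for any $\beta_0$ that fails (9) at $x_0$, so it can be arranged without knowing $L$.

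**Lemma 2.** *Let $P_{m,j}(t)=\prod_{i=0}^j(1-tq^i)^{N_{m,i}}$. There is an $A_0$, depending only on $q$, such that for $A\ge A_0$*

$$|P_{m,j}(t)|\le(1+tq^j)^{-q},\qquad0\le t\le1,\quad0\le j\le m.$$

**Proof:** We may assume $0<t<1$. To control the rounding in $N_{m,i}$, we first truncate the logarithm. On $J=[q^{-1/2},q^{1/2}]$ the sum $W$ of the terms of $U$ with nonzero index is continuous. Put

$$B=\max\Big\{1,\ -\ln(1-q^{-1/2}),\ \max_JW\Big\},\qquad\tilde\psi=\max\{\psi,-B\}.$$

Define $\tilde U$ like $U$, with $\tilde\psi$ in place of $\psi$. On $J$ only the term with index zero can change, so $\tilde U=\max\{U,W-B\}\le0$ there. Since $\tilde U(qs)=q^\theta\tilde U(s)$, we have $\tilde U\le0$ everywhere.

Next we show that

$$V(s):=\sum_{i\le0}q^{-\theta i}\tilde\psi(sq^i)\le-\frac{\ln(1+s)}{2q},\qquad s>0.\tag{10}$$

Let $r\ge1$ be the least integer with $q^r\ge2$, so that $q^r<2q$. There are two cases.

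a) Let $s\le2$. All terms of $V(s)$ are nonpositive, and $\tilde\psi(y)\le-y$ on $[0,1]$. The term $i=-r$ alone gives $V(s)\le-s/(2q)$.

b) Let $s>2$. The terms of $\tilde U(s)$ with $i\ge1$ are positive. From $\tilde U(s)\le0$ we get $V(s)\le-q^{-\theta r}\ln(sq^r-1)$, and $sq^r-1\ge1+s$.

This proves (10).

The negative part $\tilde\psi^-(y)=\max\{0,-\tilde\psi(y)\}$ is at most $2By$ and vanishes for $y\ge2$. Hence

$$\sum_{i\le0}\tilde\psi^-(sq^i)\le\frac{2Bq}{q-1}\min\{s,2\}\le E\ln(1+s),\qquad E=\frac{4Bq}{q-1}.\tag{11}$$

For $1\le i\le j$, rounding down gives

$$N_{m,i}\,\psi(tq^i)\le Aq^{\theta(m-i)}\tilde\psi(tq^i)+\tilde\psi^-(tq^i).$$

For $i\le0$, concavity of $\psi$ on $[0,1)$ gives $\tilde\psi(tq^i)\ge q^i\psi(t)$. Since $\psi(t)<0$,

$$N_{m,0}\,\psi(t)\le Aq^{\theta m}\frac{\psi(t)}{1-q^{-\tau}}\le Aq^{\theta m}\sum_{i\le0}q^{-\theta i}\tilde\psi(tq^i).$$

Add these inequalities and put $s=tq^j$. By (10) and (11),

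$$\ln|P_{m,j}(t)|\le Aq^{\theta(m-j)}V(s)+E\ln(1+s)\le-\Big(\frac A{2q}-E\Big)\ln(1+s).$$

It suffices to take $A_0=2q(q+E)$. ∎

**Lemma 3.** *Let $\beta L\le1$, $\alpha=\beta q^{e_\nu}$ and $P(\lambda)=\prod_{i<\nu}(1-\beta q^{e_i}\lambda)$. Then $|P|\le1$ on $[0,L]$. If $e_\nu\ge1$, then*

$$|P(\lambda)|\le\frac1{1+\alpha\lambda},\qquad\text{and hence}\qquad\alpha\lambda P(\lambda)^2\le\frac14,\qquad0\le\lambda\le L.\tag{12}$$

**Proof:** Put $t=\beta\lambda\le1$. By Lemma 2, each completed sweep contributes a factor of modulus at most 1. If $e_\nu=0$, the remaining factors equal $1-t$, and we are done.

Let $e_\nu=j\ge1$ belong to the $m$-th sweep. The remaining factors have the product $P_{m,j-1}(t)(1-tq^j)^p$, where $0\le p<N_{m,j}$. Its modulus is at most

$$\max\{|P_{m,j-1}(t)|,|P_{m,j}(t)|\}\le(1+\alpha\lambda/q)^{-q}\le\frac1{1+\alpha\lambda}.\qquad∎$$

**Theorem 2.** *Let $\varphi$ be a quadratic function whose Hessian $H$ has its eigenvalues in $[\mu,L]$, $\mu>0$, and let $\beta_0\ge\beta_*$. Then Algorithm A rejects at most $\log_q(\beta_0/\beta_*)$ trial steps in its whole run, and*

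$$\Delta_k\le4\kappa\exp(-ck\kappa^{-\theta})\,\Delta_0,\qquad k=0,1,\dots\tag{13}$$

**Proof:** Write $g=g_k$. We have

$$\varphi(x_k)-\varphi(x_k-\alpha g)=\alpha\|g\|^2-\tfrac12\alpha^2\langle g,Hg\rangle.\tag{14}$$

The proof rests on two facts.

(i) *Every trial step with $\alpha\mu\ge2$ is rejected.* Indeed, the right side of (14) is then nonpositive.

(ii) *No trial step is rejected when $\beta=\beta_*$.* By (14) it suffices to show that $\alpha\langle g,Hg\rangle\le\|g\|^2$. If $e_\nu=0$, this follows from $\beta_*L\le1$. If $e_\nu\ge1$, then $g=P(H)g'$, where $g'$ is the gradient at the start of the cycle. By (12),

$$\alpha\langle g,Hg\rangle\le G^2/4<\|g\|^2.$$

By (ii), $\beta$ never falls below $\beta_*$. This gives the bound on the number of rejections.

Now consider a cycle with a given $\beta$. If $\beta\mu\ge2$, it contains no iteration, by (i). Otherwise let $m$ be the least integer with $\beta q^m\mu\ge2$. By (i), the cycle ends in the $m$-th sweep at the latest. Since $q^m<2q/(\beta\mu)$, it contains at most $C_2(\beta\mu)^{-\theta}$ iterations.

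Within the first $k$ iterations, let $p$ be the largest number of successful cycles completed with one and the same $\beta$. For each $\beta$, at most $p+1$ cycles contribute to these iterations. Since $\beta_*>1/(qL)$,

$$k\le(p+1)\,C_2\sum_{i\ge0}(q^i\beta_*\mu)^{-\theta}\le(p+1)\,C_3\kappa^\theta.\tag{15}$$

The $p$ successful cycles are consecutive, so together they divide the norm of the gradient by at least $2^p$. Moreover $\Delta_i$ is nonincreasing and $2\mu\Delta_i\le\|g_i\|^2\le2L\Delta_i$. Hence $\Delta_k\le\kappa\,4^{-p}\Delta_0$. With (15) this gives (13) for $c=(\ln4)/C_3$. ∎

For $\kappa\ge q$ and $\varepsilon\le1/\kappa$, Theorems 1 and 2 show that the optimal worst-case number of iterations needed for $\Delta_k\le\varepsilon\Delta_0$ is of exact order $\kappa^\theta\ln(1/\varepsilon)$. The same exponent governs the problem without strong convexity.

**Corollary 1.** *Consider quadratic functions that have a minimum point $\bar x$ and whose Hessians have their eigenvalues in $[0,L]$. Put $d=\|x_0-\bar x\|$ and let $k\ge1$.*

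*a) There are such a function and a point $x_0\ne\bar x$ for which every $q$-sequence satisfies $\Delta_k\ge\frac{e^{-2C}}{2q}Ld^2k^{-1/\theta}$.*

*b) On every such function, Algorithm A with $\beta_0=\beta_*$ gives $\Delta_k\le C_4Ld^2k^{-1/\theta}$.*

**Proof:** a) In Theorem 1 take $\kappa=qk^{1/\theta}$, and let $x_0$ have the coordinates $\sqrt{w_j}$. Then $d=1$, and (8) gives $\Delta_k\ge\frac\mu2\|x_k\|^2\ge\frac\mu2e^{-2C}$.

b) The proof of (ii) did not use $\mu>0$, so no step is rejected. By Lemma 3, $\|x_i-\bar x\|\le d$ for all $i$. In particular $G\le Ld$ in every cycle.

At a trial with $e_\nu\ge1$ in a cycle that started at $y$, (12) gives

$$G/2<\|HP(H)(y-\bar x)\|\le d/\alpha.$$

Thus $q^{e_\nu}<2qLd/G$, and the cycle has at most $C_5(Ld/G)^\theta$ iterations. From one cycle to the next, $G$ is at least halved. The cycles with $G>\varepsilon Ld$ therefore contain at most $C_6\varepsilon^{-\theta}$ iterations altogether. After them, convexity gives $\Delta_i\le\varepsilon Ld^2$. Take $\varepsilon=(C_6/k)^{1/\theta}$. ∎

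On a nonquadratic function, $\beta$ may become too small while the iterates are far from the solution. We remedy this by restarts.

**Algorithm B.** For $r=0,1,2,\dots$, first perform $2^r$ ordinary Armijo iterations, each of which takes the first of $\beta_0,\beta_0/q,\dots$ that satisfies (9). Then perform $2^r$ iterations of Algorithm A, started afresh from the current point with $\beta=\beta_0$.

**Theorem 3.** *Let $\varphi:R^n\to R$ be twice continuously differentiable and strongly convex. Let the eigenvalues of its Hessian $\bar H$ at the solution $\bar x$ lie in $[\mu,L]$, $\mu>0$, and let $\beta_0\ge\beta_*$. Then, for every $x_0$, the sequence generated by Algorithm B converges to $\bar x$, and*

$$R_1\{x_k\}\le\exp(-c\kappa^{-\theta}/16).$$

**Proof:** All steps decrease $\varphi$, so the iterates stay in a compact level set. Let $M$ bound the Hessian at the points $x-\alpha\nabla\varphi(x)$, with $x$ in this set and $0\le\alpha\le\beta_0$. The ordinary Armijo steps are then at least $\min\{\beta_0,1/(qM)\}$. By (9), $g_k\to0$ along these iterations. Strong convexity and the monotonicity of $\Delta_k$ give $x_k\to\bar x$.

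Put $\bar\alpha=\max\{\beta_0,2q/\mu\}$ and $g=\nabla\varphi(x)$. As $x\to\bar x$, uniformly for $0\le\alpha\le\bar\alpha$,

$$\varphi(x)-\varphi(x-\alpha g)=\alpha\|g\|^2-\tfrac12\alpha^2\langle g,\bar Hg\rangle+o(\|g\|^2),\tag{16}$$

$$\nabla\varphi(x-\alpha g)=(I-\alpha\bar H)g+o(\|g\|).\tag{17}$$

We verify (i) and (ii) for the runs of Algorithm A with large $r$.

The first trial step of a cycle that satisfies $\alpha\mu\ge2$ is at most $\bar\alpha$. By (16) and $\gamma>0$ it is rejected. This gives (i). It also shows that the cycles with $\beta=\beta_*$ have length bounded independently of $r$, with all trial steps in $[\beta_*,\bar\alpha]$.

In such a cycle, induction with (17) gives $g=P(\bar H)g'+o(G)$, where $g'$ is the first gradient of the cycle. Since $\|g\|>G/2$, the argument for (ii) yields $\alpha\langle g,\bar Hg\rangle\le(1+o(1))\|g\|^2$. By (16), the decrease of $\varphi$ is at least $(\frac12-o(1))\alpha\|g\|^2$. As $\gamma<1/2$, the step is accepted. This gives (ii).

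Hence (15) applies to each run with large $r$, with $2^r$ in place of $k$. For large $i$ we also have $\mu\Delta_i\le\|g_i\|^2\le4L\Delta_i$. The $r$-th run ends at iteration $2^{r+2}-2$, so

$$\Delta_k\le16\kappa\exp(-c\,2^r\kappa^{-\theta})\,\Delta_0\qquad\text{for }k\ge2^{r+2}-2.$$

For large $k$, the largest admissible $r$ satisfies $2^r>k/8$. Strong convexity gives $\|x_k-\bar x\|^2=O(\Delta_k)$, and the assertion follows. ∎

By Theorem 1 b), the exponent in Theorem 3 cannot be lowered for any algorithm that generates $q$-sequences.

## 4. DEPENDENCE ON THE BASE AND COMPUTATIONAL RESULTS

**Theorem 4.** *As $q\downarrow1$,*

$$\theta(q)=\frac12+\frac{\ln2}{2\pi^2}\ln q+O(\ln^2q).$$

*As $q\to\infty$,*

$$\theta(q)=1-\frac{\ln\xi_*+o(1)}{\ln q},$$

*where $\xi_*\approx4.591$ is the root of $(\xi-1)\ln(\xi-1)=\xi$ in $(2,\infty)$.*

**Proof:** Let $\ell=\ln q\le1$. The function $\Psi(x)=q^{-\theta x}U(q^x)$ has period 1, is integrable over a period, and is continuous away from the integers. By Lemma 1 its maximum is 0. By (4), its Fourier coefficients are

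$$\hat\Psi_p=\frac{\pi\cot(\pi\theta+2\pi^2\mathrm ip/\ell)}{\theta\ell+2\pi\mathrm ip}.$$

For $p\ne0$ the cotangent equals $-\mathrm i\operatorname{sgn}p+O(e^{-4\pi^2|p|/\ell})$. Hence $\hat\Psi_p=-1/(2|p|)+O(\ell/p^2)$.

The function $\ln|2\sin\pi x|$ has mean zero, and its other Fourier coefficients are $-1/(2|p|)$. Therefore, uniformly for noninteger $x$,

$$\Psi(x)=\frac{\pi\cot\pi\theta}{\theta\ell}+\ln|2\sin\pi x|+O(\ell).$$

Taking the maximum over $x$ gives $\pi\cot(\pi\theta)/\theta=-\ell\ln2+O(\ell^2)$. Thus $\theta=\frac12+O(\ell)$, and the left side equals $-2\pi^2(\theta-\frac12)+O(\ell^2)$. This proves the first formula.

Now let $q\to\infty$ and put $\xi=q^\tau\in(1,\sqrt q)$. In (5), the term $m=0$ is $\ln(\xi-1)$, and the terms $m\ge1$ sum to $o(1)$. The term $m=-r$ is $-(1+O(q^{-1/2}))\,\xi^{1-r}$, uniformly in $r\ge1$. Hence

$$(1-1/\xi)\ln(\xi-1)\to1.$$

The left side is nonpositive on $(1,2]$ and increases strictly to infinity on $[2,\infty)$. So $\xi\to\xi_*$, which is the second formula. ∎

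Table 1 gives rounded numerical solutions of (5). They are not used in the proofs.

**Table 1:** The exponents in Theorems 1–3 and in Corollary 1

| $q$ | $\sqrt2$ | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| $\theta(q)$ | 0.5125 | 0.5255 | 0.5534 | 0.5936 | 0.6992 |
| $1/\theta(q)$ | 1.951 | 1.903 | 1.807 | 1.685 | 1.430 |

## 5. CONCLUSION

For the gradient direction, the base $q$ alone fixes the best worst-case exponent on quadratic functions. No choice of forcing functions reaches the order $\sqrt\kappa$. On the other hand, Armijo's test does not worsen the exponent: with powers of 2 and a decrease of $\varphi$ at every step, the usual factor $\kappa$ can be replaced by $\kappa^{\theta(2)}$, where $\theta(2)\approx0.5255$.

The results assume exact arithmetic. The constant $A_0$ has not been optimized, and we report no experiments with the algorithms.

Two questions remain open. Theorem 3 is asymptotic, and we do not know the best global exponent of $q$-sequences on nonquadratic strongly convex functions. Also, Theorem 1 does not cover the other directions admitted in [5], such as the normalized gradient.
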